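# A short proof of the oracle property of the adaptive elastic net for group testing

Claude

*Autonomous unpublished manuscript*

SUMMARY: In group testing, a regression model for disease status must be fitted from error-prone assays on pooled specimens, and the log-likelihood need not be concave. Gregory, Wang, and McMahan (2019) showed that, for a fixed number of covariates, the adaptive elastic net still has the oracle property. We give a short proof under the same conditions on the tuning parameters, using only the classical large-sample behavior of the first three derivatives of the log-likelihood. One inequality shows that every consistent local minimizer equals the solution of a linear system on the active coordinates, with probability tending to one. Existence, exact sparsity, and asymptotic normality are obtained together, and no preliminary rate for the adaptive estimator is needed. A separate appendix extends the conclusion to global minimizers, for independent and identically distributed covariates, bounded group sizes, and an explicit form of the regularity conditions.

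KEY WORDS: Adaptive elastic net; Group testing; Oracle property.

## 1. Introduction

Testing specimens in pools lowers the cost of screening for a rare disease (Dorfman, 1943). It also complicates regression, because true disease statuses are hidden and one individual may contribute to several imperfect assays. Gregory et al. (2019) adapted the adaptive elastic net of Zou and Zhang (2009) to logistic regression with such data. Their main theorem is an oracle property: the inactive coefficients are estimated as exactly zero with probability tending to one, and the others have the limit law they would have if the active set were known.

Oracle properties are usually proved in one of three ways. Zou (2006) uses epi-convergence of a convex objective to get normality and then argues separately for sparsity; see Baldé (2023) for a logistic elastic net. Convexity is not available for group testing.

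The second route, that of Fan and Li (2001), has three stages. One finds a root-$N$ consistent local minimizer by bounding the objective on a sphere, uses this rate to exclude the inactive covariates, and expands the remaining score equations. The shortest version we know is the least squares proof of Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2), which retains the stages of rate, exclusion, and expansion.

The third route is the primal–dual witness method (Wainwright, 2009; Loh and Wainwright, 2017). For a nonquadratic loss, one solves the problem restricted to the active set, bounds the error of that solution, checks the remaining optimality conditions, and rules out other stationary points.

Our proof replaces these stages by one comparison. We average the Hessian along the segment from the true parameter to the estimator itself, so that the score at the estimator is linear in the estimation error, with no remainder. The active block of this linear expression defines a sparse vector whose limit law is immediate. The estimator must equal that vector, since otherwise a small step towards it would lower the objective. This removes the preliminary rate, the separate exclusion argument, and the analysis of a restricted estimator. The same inequality treats the initial estimator in two lines.

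The ingredients have precedents. Testing a first-order condition against a second point is used by Loh and Wainwright (2015) and is the "two point inequality" of van de Geer (2016). For least squares, our comparison vector is essentially the usual witness. The closest argument is that of Loh and Wainwright (2017), who also average the Hessian, but along the segment to the restricted solution. The saving here comes from building the witness from the unrestricted estimator's own averaged Hessian.

## 2. Group testing data and the likelihood

Let $X_1,\dots,X_N\in\mathbb R^p$ be independent and identically distributed, with $p$ fixed. Put $x_i=(1,X_i^T)^T$ and $b=(\alpha,\beta^T)^T$. Given the covariates, the disease statuses $Y_i$ are independent Bernoulli variables with means $q_i(b_0)$, where
$$q_i(b)=\eta(x_i^Tb),\qquad \eta(t)=e^t/(1+e^t),\qquad b_0=(\alpha_0,\beta_0^T)^T .$$

The individuals are partitioned into nonrandom groups $\mathcal P_1,\dots,\mathcal P_J$, which are tested independently. Each group follows a protocol with finitely many steps. Depending on the group's earlier results, the protocol either stops or assays a nonempty pool $T\subseteq\mathcal P_j$, with a known sensitivity Se and specificity Sp that may vary between assays. Write $Z_T=\max_{i\in T}Y_i$. Given the statuses, covariates, and earlier results, the assay is positive with probability Se if $Z_T=1$ and $1-\mathrm{Sp}$ if $Z_T=0$. Master pool, Dorfman, and array testing are examples.

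Let $\mathcal A_j$ denote the results for group $j$, and let $K_j(\cdot\mid y)$ be their law when the group's statuses are $y$. Up to a term free of $b$, the log-likelihood is $\ell=\sum_{j}\ell_j$, where
$$\ell_j(b)=\log\sum_y K_j(\mathcal A_j\mid y)\,\mu_{j,b}(y),\qquad \mu_{j,b}(y)=\prod_{i\in\mathcal P_j}q_i(b)^{y_i}\{1-q_i(b)\}^{1-y_i}. \tag{1}$$
Dots denote derivatives in $b$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3. The penalized estimators

For $\lambda=\lambda_N\ge0$, $\theta\in[0,1]$, and weights $\omega_k\in[0,\infty]$, define
$$Q(b)=-\ell(b)+\lambda\Big\{\frac{1-\theta}{2}\|\beta\|^2+\theta\sum_{k=1}^p\omega_k|\beta_k|\Big\}, \tag{2}$$
with $\infty\cdot0=0$. Unit weights give the elastic net, which is maximum likelihood when $\lambda=0$. The adaptive elastic net uses $\omega_k=|\tilde\beta_k|^{-\gamma}$, where $\gamma>0$ and $\tilde\beta$ is either of these initial estimators. The two stages may use different tuning parameters.

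Since $Q$ need not be convex, one must say which minimizer is meant. Gregory et al. (2019) write the estimators as an argmin, while their Lemma 1 and Remark 1 identify the initial estimators with local minimizers near $b_0$. We cover both readings. Call $\hat b$ a *consistent local minimizer* if $\hat b\to_p b_0$ and, with probability tending to one, $\hat b$ is a local minimizer of $Q$ with $Q(\hat b)<\infty$. Minimizers are always chosen measurably.

## 4. Technical results

The assumptions (A.1)–(A.3) and the proofs of Gregory et al. (2019) are in a web appendix that was not available to us. Their article describes the assumptions as ensuring a growing number of groups, a positive definite information matrix, and bounded third derivatives, as in standard likelihood theory (Lehmann and Casella, 1998). We use the following explicit version, with bounds uniform in $j$ and $N$.

**(B.1)** Every group has at most $m$ members.

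**(B.2)** The variables $\|\dot\ell_j(b_0)\|^2$ and $\|\ddot\ell_j(b_0)\|$ are uniformly integrable, and $N^{-1}\sum_j\mathbb E\{\dot\ell_j(b_0)\dot\ell_j(b_0)^T\}$ converges to a positive definite matrix $\mathcal I$.

**(B.3)** On a fixed ball $U$ about $b_0$, the third partial derivatives of $\ell_j$ are bounded in absolute value by a variable $M_j$, and the means $\mathbb EM_j$ are bounded.

With finitely many protocols, uniform integrability just means that the expectations are finite. For arbitrary protocols it follows from (B.1) and $\mathbb E\|X_1\|^2<\infty$. Indeed, $\dot\ell_j$ is a difference of two conditional means of $\sum_{i\in\mathcal P_j}Y_ix_i$, and $\ddot\ell_j$ is a difference of two conditional covariance matrices of that sum.

These assumptions give
$$N^{-1/2}\dot\ell(b_0)\to_d N(0,\mathcal I),\qquad -N^{-1}\ddot\ell(b_0)\to_p\mathcal I,\qquad \sup_{b\in U}\max_{k,l,r}|\partial_k\partial_l\partial_r\ell(b)|=O_p(N), \tag{3}$$
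with $\mathcal I$ positive definite. To check this, note that the probabilities of a group's finitely many possible results sum to one. Differentiating the sum gives $\mathbb E\dot\ell_j=0$ and $-\mathbb E\ddot\ell_j=\mathbb E\dot\ell_j\dot\ell_j^T$ at $b_0$. Since $J\le N$, uniform integrability yields Lindeberg's condition for the scores and the weak law for the Hessians. Markov's inequality gives the third statement.

Lemma 1 and Theorem 1 assume only (3). They therefore hold under any wording of the regularity conditions that delivers these three classical facts about the unpenalized likelihood. The first result supplies the initial estimators.

**Lemma 1:** *Assume (3). Let the weights equal one, let $\theta\in[0,1]$, and let $\lambda N^{-1/2}\to0$. Then $Q$ has a consistent local minimizer, and every consistent local minimizer $\tilde b$ satisfies $\|\tilde b-b_0\|=O_p(N^{-1/2})$.*

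For the main result, let $S_0=\{k:\beta_{0k}\ne0\}$ and $S_0^c=\{1,\dots,p\}\setminus S_0$. Give the intercept the index $0$, and put $S=\{0\}\cup S_0$. Index sets used as subscripts select subvectors and submatrices.

**Theorem 1:** *Assume (3). Let $\omega_k=|\tilde\beta_k|^{-\gamma}$, where $\gamma>0$ and $\|\tilde\beta-\beta_0\|=O_p(N^{-1/2})$. Let $\theta\in(0,1]$, $\lambda N^{-1/2}\to0$, and $\lambda N^{(\gamma-1)/2}\to\infty$. Then $Q$ has a consistent local minimizer, and every consistent local minimizer $\hat b=(\hat\alpha,\hat\beta^T)^T$ satisfies*

*(i) $P(\hat\beta_{S_0^c}=0)\to1$;*

*(ii) $\sqrt N(\hat b-b_0)_S\to_d N\{0,(\mathcal I_{SS})^{-1}\}$.*

**Remark 1:** By Lemma 1, both the maximum likelihood weights and the elastic net weights are allowed. This includes the infinite weights that arise when the elastic net sets a coefficient to zero. The tuning conditions and the conclusions are those of Theorem 1 of Gregory et al. (2019).

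**Proposition 1:** *Assume (B.1)–(B.3). In the settings of Lemma 1 and Theorem 1, $Q$ attains its minimum over $\mathbb R^{p+1}$ with probability tending to one, and every sequence of global minimizers is consistent. Hence (i) and (ii) hold when both the initial and the adaptive estimators are global minimizers.*

**Remark 2:** The simplification is the proof of Lemma 1 and Theorem 1, which is given in full in Section 5. Proposition 1 concerns the likelihood far from $b_0$, which local proofs do not address. Its longer proof is in the Appendix and is not used in Section 5.

## 5. Proofs of Lemma 1 and Theorem 1

**The inequality.** Assume (3), $\lambda N^{-1/2}\to0$, and $\omega_k=O_p(1)$ for $k\in S_0$. Let $B_N$ be the closed ball of radius $N^{-1/4}$ about $b_0$. Let $\hat b$ be either a consistent local minimizer of $Q$ or a minimizer of $Q$ over $B_N$. The latter exists because $Q$ is lower semicontinuous. In both cases $\hat b\to_p b_0$.

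We work on events of probability tending to one. Thus $Q(\hat b)<\infty$, the active weights are finite, and $\hat\beta_k\neq0$ for $k\in S_0$. The function
$$G(b)=\frac{1-\theta}{2}\|\beta\|^2+\theta\sum_{k\in S_0}\omega_k|\beta_k|$$
is then differentiable at $\hat b$, and $\dot G(\hat b)=O_p(1)$. Put $u=\sqrt N(\hat b-b_0)$ and $a_k=\theta\lambda N^{-1/2}\omega_k$, and define
$$H=-\frac1N\int_0^1\ddot\ell\{b_0+t(\hat b-b_0)\}\,dt,\qquad W=\frac{\dot\ell(b_0)-\lambda\dot G(\hat b)}{\sqrt N}.$$
By (3), $H=\mathcal I+o_p(1)+O_p(\|\hat b-b_0\|)$. Hence
$$H\to_p\mathcal I,\qquad W\to_d N(0,\mathcal I), \tag{4}$$
and we may take $H$ to be positive definite. By the fundamental theorem of calculus, the gradient of $-\ell+\lambda G$ at $\hat b$ is exactly $\sqrt N(Hu-W)$.

Take any $v\in\mathbb R^{p+1}$ with $v_{S_0^c}=0$ and $\|v\|\le N^{1/4}$, and consider the path $\hat b+t(v-u)/\sqrt N$ for $0\le t\le1$. It stays in $B_N$ if it starts there. Along the path the inactive coefficients are multiplied by $1-t$, so the remaining part of $Q$ equals $(1-t)\sum_{k\in S_0^c}a_k|u_k|$. The right derivative of $Q$ at $t=0$ is therefore
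$$(v-u)^T(Hu-W)-\sum_{k\in S_0^c}a_k|u_k|,$$
and it is nonnegative by minimality. Rearranging,
$$(u-v)^TH(u-v)\le (u-v)^T(W-Hv)-\sum_{k\in S_0^c}a_k|u_k|. \tag{5}$$
This holds for all such $v$ simultaneously, so $v$ may depend on the data and on $\hat b$.

**Proof of Lemma 1.** Taking $v=0$ in (5) gives $u^THu\le\|u\|\|W\|$, so $u=O_p(1)$ by (4). In particular, with probability tending to one the minimizer over $B_N$ is interior, and hence is a local minimizer. ∎

**Proof of Theorem 1.** For $k\in S_0$ we have $\omega_k\to_p|\beta_{0k}|^{-\gamma}$, so (4) and (5) apply. For $k\in S_0^c$,
$$a_k=\theta\,\lambda N^{(\gamma-1)/2}\,|\sqrt N\tilde\beta_k|^{-\gamma}\to_p\infty .$$
Define
$$v_S=(H_{SS})^{-1}W_S,\qquad v_{S_0^c}=0,\qquad R=W-Hv .$$
Then $R_S=0$, and both $v$ and $R$ are $O_p(1)$ by (4). So with probability tending to one, $\|v\|\le N^{1/4}$ and (5) gives
$$(u-v)^TH(u-v)\le\sum_{k\in S_0^c}(|R_k|-a_k)|u_k|\le0,$$
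which forces $u=v$. This proves (i). It also proves (ii), since $v_S\to_dN\{0,(\mathcal I_{SS})^{-1}\}$ by (4) and Slutsky's theorem. Finally, it shows that the minimizer over $B_N$ is interior with probability tending to one, which proves existence. ∎

## Appendix: Global minimizers

We show that for each $\delta>0$ there is a $c>0$ such that, with probability tending to one,
$$\sup_{\|b-b_0\|\ge\delta}\ell(b)\le\ell(b_0)-cN. \tag{6}$$
This implies Proposition 1. The penalty in (2) is nonnegative and is $o_p(N^{1/2})$ at $b_0$, so (6) gives $Q(b)>Q(b_0)$ whenever $\|b-b_0\|\ge\delta$. By lower semicontinuity a global minimizer exists, and every global minimizer lies within $\delta$ of $b_0$.

Statement (6) is of the type proved by Wald (1949), and our last step is a standard bracketing argument (see Wong and Shen, 1995). The part specific to group testing is the next lemma. It says that a protocol whose results depend on the statuses can distinguish two status distributions that disagree on every pool.

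For a protocol with kernel $K$ and a law $\mu$ of the statuses, let $K\mu$ be the law of the results, and let $\mu(h)$ be the mean of a function $h$. Put
$$\kappa(K)=\max_{y,y'}\|K(\cdot\mid y)-K(\cdot\mid y')\|_1\in[0,2].$$

**Lemma 2:** *Consider a protocol for at most $m$ individuals, and let $d\in(0,1)$. Suppose the status laws $\mu,\nu$ satisfy $\mu(y)\ge d$ for all $y$ and $|\nu(Z_T)-\mu(Z_T)|\ge d$ for all nonempty pools $T$. Then $\kappa(K)^2\le C\|K\nu-K\mu\|_1$, where $C$ depends only on $m$ and $d$.*

*Proof.* Draw the statuses from $\mu$. Let $\pi_l$ be their posterior law after $l$ assays, held constant once testing stops, and let $\pi$ be the final posterior. Then $(\pi_l)$ is a martingale starting at $\mu$. Put $g=\nu/\mu\in[0,1/d]$. Bayes' rule gives
$$\mathbb E|\pi(g)-1|=\|K\nu-K\mu\|_1,\qquad \mathbb E|\pi(y)/\mu(y)-1|=\|K(\cdot\mid y)-K\mu\|_1 .$$
The second identity implies $\kappa(K)\le2d^{-1}\mathbb E\|\pi-\mu\|$.

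An assay on $T$ multiplies the posterior by a function of the binary variable $Z_T$. Hence, for some random scalar $\xi_l$,
$$\pi_{l+1}(y)-\pi_l(y)=\xi_l\,\pi_l(y)\{Z_T(y)-\pi_l(Z_T)\}.$$
It follows that $\|\pi_{l+1}-\pi_l\|\le|\xi_l|$ and $\pi_{l+1}(g)-\pi_l(g)=\xi_l\operatorname{Cov}_{\pi_l}(g,Z_T)$.

Now $\operatorname{Cov}_\mu(g,Z_T)=\nu(Z_T)-\mu(Z_T)$, and replacing $\mu$ by $\pi_l$ changes this covariance by at most $3d^{-1}\|\pi_l-\mu\|_1$. So there is an $\epsilon=\epsilon(m,d)\in(0,1)$ such that
$$\|\pi_{l+1}-\pi_l\|\le2d^{-1}|\pi_{l+1}(g)-\pi_l(g)|\quad\text{whenever }\|\pi_l-\mu\|<\epsilon .$$
Let $\tau$ be the first time at which $\|\pi_l-\mu\|\ge\epsilon$ or testing stops. By orthogonality of martingale increments and the bound $|\pi(g)-1|\le1/d$,
$$\mathbb E\|\pi_\tau-\mu\|^2\le4d^{-2}\,\mathbb E\{\pi(g)-1\}^2\le4d^{-3}\|K\nu-K\mu\|_1 .$$
Finally, either $\pi=\pi_\tau$ or $\|\pi_\tau-\mu\|\ge\epsilon$, so $\|\pi-\mu\|\le2\epsilon^{-1}\|\pi_\tau-\mu\|$. The lemma follows with $C=64d^{-5}\epsilon^{-2}$. ∎

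**Proof of (6).** *Step 1: many groups are informative.* Put $\kappa_j=\kappa(K_j)$ and $r_j=\sum_{i\in\mathcal P_j}\|x_i\|$. From (1), $\|\dot\mu_{j,b}(y)\|\le r_j\mu_{j,b}(y)$ and $\sum_y\dot\mu_{j,b}(y)=0$. Therefore $\|\dot\ell_j\|\le r_j$ and, summing over the possible results $A$,
$$\mathbb E\{\|\dot\ell_j(b_0)\|\mid X_1,\dots,X_N\}=\sum_A\Big\|\sum_y\{K_j(A\mid y)-K_j(A\mid0)\}\dot\mu_{j,b_0}(y)\Big\|\le\kappa_jr_j .$$
Thus, for every $t>0$,
$$\mathbb E\|\dot\ell_j(b_0)\|^2\le t^2\kappa_j+\mathbb E\{\|\dot\ell_j(b_0)\|^2\,1(r_j>t)\}.$$
By (B.1), $\sup_jP(r_j>t)\to0$ as $t\to\infty$. By uniform integrability, we can fix $t$ so that the last term is at most $\operatorname{tr}(\mathcal I)/2$ for all $j$. Summing over $j$ and using (B.2) gives $\liminf N^{-1}\sum_j\kappa_j>0$. By Cauchy–Schwarz, $\liminf N^{-1}\sum_j\kappa_j^2>0$.

*Step 2: distant parameters give distant laws.* The support of $x_1$ spans $\mathbb R^{p+1}$, since otherwise $\mathcal I$ would be singular. Choose a basis $z_0,\dots,z_p$ from the support, and choose $\rho>0$ with $\max_k|w^Tz_k|\ge2\rho\|w\|$ for all $w$. Let $\mathcal J_k$ be the set of groups in which every $x_i$ is within $\rho$ of $z_k$. Groups belong to $\mathcal J_k$ independently, each with probability at least $P(\|x_1-z_k\|\le\rho)^m>0$. By Step 1 and Chebyshev's inequality, there is a $c_1>0$ such that the event
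$$E_N=\Big\{\min_k\sum_{j\in\mathcal J_k}\kappa_j^2\ge c_1N\Big\}$$
has probability tending to one. This event depends only on the covariates.

Given $\|b-b_0\|\ge\delta$, choose $k$ with $|z_k^T(b-b_0)|\ge2\rho\|b-b_0\|$. Over the members of the groups in $\mathcal J_k$, the numbers $x_i^T(b-b_0)$ have a common sign and absolute value at least $\rho\delta$, while $x_i^Tb_0$ is bounded. So for some $s>0$ free of $b$ and $N$, we have $q_i(b_0)\in[s,1-s]$, and the differences $q_i(b)-q_i(b_0)$ have a common sign and absolute value at least $s$.

Since $\mu_{j,b}(Z_T)=1-\prod_{i\in T}\{1-q_i(b)\}$, Lemma 2 applies to $\mu_{j,b_0}$ and $\mu_{j,b}$ with $d=s^m$ for each $j\in\mathcal J_k$. Hence there is a $c_2>0$ such that, on $E_N$,
$$\sum_j\|K_j\mu_{j,b}-K_j\mu_{j,b_0}\|_1\ge2c_2N\quad\text{for all }\|b-b_0\|\ge\delta. \tag{7}$$

*Step 3: a union bound.* Condition on covariates in $E_N$, and fix an integer $n\ge\max(2/c_2,16/c_2^2)$. Round each $q_i=q_i(b)$ to $\bar q_i=(\lfloor nq_i\rfloor+1)/(n+1)$. Then
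$$|\bar q_i-q_i|\le1/n,\qquad q_i\le(1+1/n)\bar q_i,\qquad 1-q_i\le(1+1/n)(1-\bar q_i).$$
Let $\bar\mu_{j,b}$ and $\bar\ell(b)$ be defined by (1) with the rounded probabilities. Then $\ell(b)\le\bar\ell(b)+N/n$. Rounding changes the sum in (7) by at most $2N/n\le c_2N$, so the distances $D_j=\|K_j\bar\mu_{j,b}-K_j\mu_{j,b_0}\|_1$ satisfy $\sum_jD_j\ge c_2N$. Consequently $\sum_jD_j^2\ge c_2^2N$.

For probability vectors $P$ and $P'$, Cauchy–Schwarz gives $\sum_A\{P(A)P'(A)\}^{1/2}\le(1-\|P-P'\|_1^2/4)^{1/2}$. By independence of the groups,
$$\mathbb E\big[e^{\{\bar\ell(b)-\ell(b_0)\}/2}\mid X_1,\dots,X_N\big]\le\exp\Big(-\sum_jD_j^2/8\Big)\le e^{-c_2^2N/8}.$$
By Markov's inequality, $\bar\ell(b)-\ell(b_0)\le-c_2^2N/8$ except with conditional probability at most $e^{-c_2^2N/16}$.

The rounded vector is determined by which of the half-spaces $\{b:x_i^Tb\ge\eta^{-1}(l/n)\}$, for $i\le N$ and $1\le l<n$, contain $b$. An arrangement of $M$ hyperplanes in $\mathbb R^{p+1}$ has at most $\sum_{k=0}^{p+1}\binom Mk\le(M+1)^{p+1}$ open cells (Matoušek, 2002, Section 6.1). This also bounds the number of membership patterns of $M$ closed half-spaces: choose one point for each pattern and enlarge the half-spaces slightly. Thus at most $(nN+1)^{p+1}$ rounded vectors occur.

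A union bound now gives (6) with $c=c_2^2/16$, except with probability at most
$$P(E_N^c)+(nN+1)^{p+1}e^{-c_2^2N/16}\to0.\qquad ∎$$
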